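# Stable Learning via Local Variable Independence: Model-Free Selection on Random Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable learning aims to generalize under unknown covariate shift. It reweights the training data until the covariates are independent and then selects variables by regression. With ideal weights this removes every unstable variable, however nonlinear the outcome mechanism is. When the weights must be learned, every method needs, in the worst case, a sample size exponential in the number $s$ of stable variables.

We prove that the worst case is exceptional. Take any distribution of $p$ categorical covariates whose conditional probabilities are bounded below. Take any bounded mechanism with $s\le\sqrt p$ arguments, and attach it to randomly chosen covariates. We give a polynomial-time reweighting algorithm that estimates the average effects of all $p$ variables simultaneously. It selects every variable with a non-negligible effect and no unstable variable. For binary covariates and fixed accuracy, confidence and positivity, it uses $\sqrt s\,\mathrm{polylog}(p)$ unlabeled samples and $O(\log p)$ labeled samples, and the effective sample size falls by only a constant factor. Neither the covariate distribution nor the mechanism is assumed to follow a model. We also show that a polynomial dependence on $s$ is unavoidable.

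## 1 Introduction

A predictor is often deployed on data whose covariate distribution differs from the training distribution, while the law of the outcome given the covariates stays the same. Domain adaptation handles this covariate shift with information about the test data, and domain generalization with several labeled environments. Often neither is available.

Stable learning (Shen et al. 2018, 2020; Kuang et al. 2018, 2020) addresses that case. It divides the covariates into stable variables $\boldsymbol S$, which determine the regression function, and unstable variables $\boldsymbol V$, and separates them by reweighting the sample. Xu et al. (2022) proved that if the weights make the covariates independent, weighted least squares gives $\boldsymbol V$ zero coefficients for every nonlinear mechanism.

Yu et al. (2023) pointed out two obstacles in finite samples: learned weights achieve only imperfect independence, and global decorrelation destroys the effective sample size. Their Sparse Variable Independence (SVI) algorithm rests on the idea that partial decorrelation should be enough. Their theorem, however, assumes an irrepresentable condition and a nonlinear term uncorrelated with the linear part. It does not show that learned weights produce this situation.

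The underlying question is whether weights learned from a moderate sample can protect against an arbitrary nonlinear mechanism under arbitrary dependence. For the worst case the answer is no, for the reasons found by Robins and Ritov (1997) and Shah and Peters (2020). Known guarantees that avoid the exponential cost therefore restrict either the covariate distribution or the mechanism.

In this paper we show that neither needs a model if the positions of the stable variables are random. This is the random-support model familiar from sparse linear regression (Candès and Plan 2009). It does not remove spurious correlation: Section 4.1 gives a distribution on which pairwise decorrelation followed by the Lasso fails for almost all supports.

Our contributions are as follows.

- We prove that weights which balance a few randomly chosen variables at a time, together with a coarse histogram of each sample, balance any bounded mechanism on most supports (Theorem 3.1).
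- We learn such weights in polynomial time and use them to select stable variables (Theorem 3.2). To our knowledge, this is the first selection guarantee with sample size polynomial in $s$ and $\log p$ that models neither $P(\boldsymbol X)$ nor $\mathbb E[Y\mid\boldsymbol X]$.
- We prove that worst-case supports need exponentially many samples, and that random supports still need a power of $s$ whose exponent grows linearly with the alphabet size (Theorem 4.1).

## 2 Problem Definition

*Notations.* The covariates $\boldsymbol X$ take values in $\mathcal A^p$, where $\mathcal A$ is an alphabet of size $a\ge2$. Their training distribution is $P$. For a tuple of indices $\ell=(\ell_1,\dots,\ell_d)$, write $x_\ell=(x_{\ell_1},\dots,x_{\ell_d})$. The vector $x^{j\to b}$ is $x$ with its $j$th entry replaced by $b$. The *histogram* of $x$ is the distribution $\mu_x(b)=|\{j:x_j=b\}|/p$. The letter $C$ denotes absolute constants.

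We use a quantitative form of the strictly positive density assumption of stable learning.

**Assumption 2.1 (Positivity).** There is $\delta>0$ such that $P(X_j=b\mid\boldsymbol X_{-j})\ge\delta$ for all $j\in[p]$ and $b\in\mathcal A$.

This is our only assumption on $P$. It holds for Markov random fields with bounded degrees and potentials. It holds for an arbitrary mixture of latent environments, in each of which the covariates are independent and give every symbol probability at least $\delta$. It also survives, with a smaller constant, any sample selection whose selection probability is bounded below.

Fix an arbitrary function $g:\mathcal A^s\to[-1,1]$ and functions $\beta_1,\dots,\beta_s:\mathcal A\to\mathbb R$ with $\sum_t\|\beta_t\|_\infty\le\Lambda$. A *support* is a tuple $\pi=(\pi_1,\dots,\pi_s)$ of distinct indices. The outcome is

$$Y=F_\pi(\boldsymbol X)+\epsilon,\qquad F_\pi(x)=\sum_{t=1}^s\beta_t(x_{\pi_t})+g(x_\pi),\tag{1}$$

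where $\mathbb E[\epsilon\mid\boldsymbol X]=0$ and $\mathbb E[\epsilon^2\mid\boldsymbol X]\le\sigma^2$. For binary covariates this is a linear term plus a bounded nonlinear term, as in Yu et al. (2023). The nonlinear term may be correlated with the covariates and much larger than the individual coefficients. With $\Lambda=0$, model (1) covers every bounded mechanism.

**Definition 2.1 (Stable variables and effects).** The minimal stable variable set $S$ is the smallest set with $\mathbb E[Y\mid\boldsymbol X_S]=\mathbb E[Y\mid\boldsymbol X]$ (Xu et al. 2022). Variables outside $S$ are unstable. The *effect* of variable $j$ is

$$\tau_j=\max_{b,b'}(\theta_{j,b}-\theta_{j,b'}),\qquad\text{where }\ \theta_{j,b}=\mathbb E\,F_\pi(\boldsymbol X^{j\to b}).$$

Since $P$ has full support, $S$ is the set of coordinates on which $F_\pi$ depends. Every unstable variable has effect zero. A predictor that uses only variables in $S$ keeps its risk under every shift of $P(\boldsymbol V\mid\boldsymbol S)$.

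**Problem 1 (Selection on a random support).** The distribution $P$ and the mechanism $(\beta,g)$ are fixed and unknown. Then $\pi$ is drawn uniformly from all supports. Given i.i.d. samples, output a subset of $S$ that contains every variable whose effect exceeds a given threshold.

The mechanism may be chosen with full knowledge of $P$, but both are chosen before $\pi$. Some signal condition is necessary. If $P$ is uniform and $g$ is a random table of signs, the labels look like pure noise until two samples agree on $\pi$.

## 3 Method

### 3.1 Independence-based sample reweighting

DWR (Kuang et al. 2020) removes pairwise correlations, which leaves nonlinear dependence in place. SRDO (Shen et al. 2020) targets the product of all marginals, which can be very costly. For $p/2$ independent pairs of uniform signs with correlation $1/2$, its ideal weights have relative effective sample size $(\mathbb Ew)^2/\mathbb Ew^2=(3/4)^{p/2}$.

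We instead detach one variable at a time. The ideal weights are the inverse propensities

$$w^*_{j,b}(x)=\frac{\mathbf 1\{x_j=b\}}{P(X_j=b\mid\boldsymbol X_{-j}=x_{-j})}\in[0,1/\delta].$$

Their average over $b$ makes $X_j$ independent of the other variables and leaves the law of those variables unchanged. For every function $h$,

$$\mathbb E[w^*_{j,b}(\boldsymbol X)h(\boldsymbol X)]=\mathbb E\,h(\boldsymbol X^{j\to b}).\tag{2}$$

These weights are essentially unrestricted functions of $p$ variables, so we cannot hope to estimate them. We only need a weighting function $w$ whose error $\psi=w^*_{j,b}-w$ is nearly orthogonal to $F_\pi$.

### 3.2 Sample reweighting with local constraints

**Motivation and general idea.** Fix an accuracy $\gamma\in(0,1)$ and a failure probability $\eta\in(0,1)$, and set

$$\xi=\frac{\delta\gamma\eta}{100},\qquad D=\Big\lceil\frac{112}{\delta}\log\frac1\xi\Big\rceil,\qquad q=2+\frac{\log p}{D},\qquad \Gamma=\Big(\frac{500q}{\delta}\Big)^D,$$

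$$\alpha=\frac1{\Gamma(1+\Lambda)},\qquad\zeta=\frac1{p\Gamma},\qquad\omega=\frac{\delta\xi}{4\sqrt{sD}}.$$

The number $D$ of variables that we balance at a time depends on neither $s$ nor $p$.

Call $x$ *regular* if $\mu_x(b)\ge\delta/2$ for all $b$. Put two regular points in the same *cell* if the integers $\lfloor a\mu_x(b)/\omega\rfloor$ agree for the first $a-1$ symbols. Their histograms then differ by at most $\omega$ in every entry. The irregular points form one more cell. Let $c(x)$ be the cell of $x$. Because $a\le1/\delta$, the number $B$ of cells satisfies

$$B\le1+(2a/\omega)^{a-1}\le s^{(a-1)/2}e^{CD}.\tag{3}$$

**Definition 3.1 (Local balance).** The *imbalance* of a function $\psi$ on a tuple $\ell$ is

$$\iota_\psi(\ell)=\sum_{c,y}\Big|\mathbb E\big[\psi(\boldsymbol X)\,\mathbf 1\{c(\boldsymbol X)=c,\ \boldsymbol X_\ell=y\}\big]\Big|.$$

We call $\psi$ *locally balanced* if $\iota_\psi(\ell)\le\alpha$ for every tuple of length one and for all but a fraction $\zeta$ of the tuples in $[p]^D$.

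**Theorem 3.1.** *Suppose Assumption 2.1 holds and $p\ge\max\{s^2,4D/\delta\}$. Let $\psi_1,\dots,\psi_N:\mathcal A^p\to[-1/\delta,1/\delta]$ be locally balanced, with $N\le ap$. Then for every mechanism $(\beta,g)$ and a uniformly random support $\pi$,*

$$\Pr_\pi\Big(\max_{i\le N}\big|\mathbb E[\psi_i(\boldsymbol X)F_\pi(\boldsymbol X)]\big|>\frac{7\gamma}8\Big)\le\frac\eta4.$$

The difficulty is the maximum over $i$. A second-moment bound followed by a union bound would require balance to precision about $p^{-1/2}$, and hence a sample size polynomial in $p$.

We avoid this by splitting $g$ into interactions of low and high order, relative to the histogram of each point. Local balance and hypercontractivity control the low-order part. The high-order part need not be small, and we never balance it. We show instead that its projection on any fixed subspace of dimension $ap$ is small for most supports. Thus $p$ variables are too few to imitate it, however they depend on each other.

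**Frontend implementation.** By (2), the imbalance of $w^*_{j,b}-w$ can be estimated without knowing $w^*_{j,b}$:

$$\iota_{w^*_{j,b}-w}(\ell)=\max_h\ \mathbb E\big[h(\boldsymbol X^{j\to b})-w(\boldsymbol X)h(\boldsymbol X)\big].\tag{4}$$

The maximum is over *tests* $h(x)=\phi(c(x),x_\ell)$ with $\phi$ taking values $\pm1$. Its empirical version is the $L^1$ distance between two contingency tables, one from the weighted data and one from the data with column $j$ overwritten. The best $\phi$ is the sign of their difference.

**Backend implementation.** Given the weights, we estimate $\theta_{j,b}$ by a median of means of $w_{j,b}(\boldsymbol X)Y$. We then threshold the estimated effects.

**Iterative procedure.** The frontend repeatedly looks for an unbalanced tuple and corrects it. Put

$$R=\Big\lfloor\frac4{\delta\alpha^2}\Big\rfloor+1,\qquad m=\Big\lceil\frac1\zeta\log\frac{8apR}\eta\Big\rceil,\qquad n_0=\Big\lceil\frac{128}{\alpha^2\delta^2}\Big(Ba^D+\log\frac{16apR(m+p)}\eta\Big)\Big\rceil.$$

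> **Algorithm 1: Local Variable Independence (LVI)**
>
> 1. Set $w_{j,b}=0$ and mark every pair $(j,b)$ active.
> 2. Repeat $R$ times:
>    - Draw $n_0$ fresh unlabeled samples. Form a list of $m$ fresh uniform tuples from $[p]^D$ and the $p$ tuples of length one.
>    - For each active pair, find the tuple in the list and the test $h$ that maximize the empirical version of (4).
>    - If the maximum is at most $3\alpha/4$, mark the pair inactive. Otherwise replace $w_{j,b}(x)$ by $w_{j,b}(x)+\alpha h(x)/2$, clipped to $[0,\mathbf 1\{x_j=b\}/\delta]$.
> 3. On fresh labeled samples, compute median-of-means estimates $\hat\theta_{j,b}$ of $\mathbb E[w_{j,b}(\boldsymbol X)Y]$.
> 4. Return $\hat S=\{j:\max_{b,b'}(\hat\theta_{j,b}-\hat\theta_{j,b'})>2\gamma\}$.

**Theorem 3.2.** *Consider Problem 1 under Assumption 2.1, with $p\ge\max\{s^2,4D/\delta\}$. Algorithm 1 uses $n_u$ unlabeled and $n_l$ labeled samples, where*

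$$n_u\le s^{(a-1)/2}(1+\Lambda)^5\Big(\frac q\delta\Big)^{CD},\qquad n_l\le C\,\frac{(1+\Lambda)^2+\sigma^2}{\delta\gamma^2}\log\frac{ap}\eta,$$

*and runs in time $p^2(n_u+n_l)^C$. With probability at least $1-\eta$ over the support, the samples and the algorithm:*

1. *$|\hat\theta_{j,b}-\theta_{j,b}|\le\gamma$ for all $j$ and $b$.*
2. *$\{j:\tau_j>4\gamma\}\subseteq\hat S\subseteq S$. In particular, $\hat S=S$ if every stable variable has effect greater than $4\gamma$.*
3. *Every learned weighting function has relative effective sample size at least $\delta/2$.*

The bound on $n_l$ is the one obtained from the same estimator with ideal weights. For fixed $\delta$ and $\eta$, the bound on $n_u$ reads as follows.

- At fixed accuracy, $n_u\le s^{(a-1)/2}(1+\Lambda)^5\,\mathrm{polylog}(p)$. This is polynomial in $s$ and $\log p$ when the coefficients are bounded.
- If $\Lambda$ and $1/\gamma$ are polynomial in $s\ge2$, then $n_u\le s^{O(\log\log p)}$.
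- For every $\nu>0$, $n_u\le p^\nu\,\mathrm{poly}(s,1+\Lambda,1/\gamma)$, because $\log(2+x)\le\nu'x+O_{\nu'}(1)$ for every $\nu'>0$. In particular, the running time is polynomial in $p$, $\Lambda$, $\sigma$ and $1/\gamma$.

## 4 Examples and Lower Bounds

### 4.1 Spurious correlation on almost every support

Index $p=2^r-1$ variables by the nonzero vectors of $\mathbb F_2^r$. Draw $z$ uniformly from $\mathbb F_2^r$ and set $X_j=(-1)^{\langle j,z\rangle}N_j$, where the $N_j$ are independent signs with mean $1/2$. Positivity holds with $\delta=1/4$. The variables are pairwise independent, so uniform weights already minimize the population DWR loss, with or without the mask used by SVI. For $s\ge3$, take

$$Y=\frac1{32}\sum_{t=1}^sX_{\pi_t}+X_{\pi_1}X_{\pi_2}X_{\pi_3}+\epsilon.$$

For all but a fraction $O(s/p)$ of supports, $j^*=\pi_1+\pi_2+\pi_3$ is the index of an unstable variable. Its covariance with $Y$ is $1/16$, while each stable variable has covariance $1/32$. The covariance matrix is the identity, so the population Lasso selects $j^*$ before any stable variable.

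Each stable variable has effect $1/16$. By Theorem 3.2 with $\gamma=1/100$, Algorithm 1 recovers $S$ exactly from $\mathrm{poly}(s,\log p)$ samples.

### 4.2 Lower bounds

Say that a procedure *succeeds* if it returns a subset of $S$ containing every variable with effect at least $1/3$. The next theorem allows unlimited computation, and all $n$ samples may be labeled.

**Theorem 4.1.** *Let $\Lambda=0$ and $\sigma=1$. Suppose that a procedure succeeds with probability at least $3/4$ for every admissible $P$, $g$ and noise law.*

1. *If $a=2$, $\delta=1/4$ and the support is the fixed tuple $(1,\dots,s)$, then $n\ge2^{(s-1)/2}$.*
2. *If $a\ge2$ is fixed, $\delta=1/(4a)$, $p\ge s^2$ and the support is uniformly random, then $n\ge c_a(s/\log s)^{(a-1)/4}$ for all large $s$, where $c_a>0$.*

In the construction for part 1, selection depends on an unstable variable and on the value of the mechanism, as it does in the synthetic experiments of Yu et al. (2023). Such selection is outside Problem 1, and part 1 shows that no model-free method handles it in general with few samples. Part 2 shows that the exponent $(a-1)/2$ in Theorem 3.2 is within a factor of two of optimal.

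## 5 Conclusion

Imperfect independence is enough for stable learning on most supports. Weights that detach one variable from a few others at a time can be learned efficiently, and they keep a constant fraction of the sample. For a fixed alphabet, they reduce the cost of model-free selection from exponential to polynomial in $s$.

The result is theoretical, and its constants are far from practical. We do not know the exact exponent of $s$, or whether an efficient algorithm can have a sample size polynomial in $s$, $\log p$ and $1/\gamma$ jointly.

## A Appendix

### A.1 Proofs

For functions on $\mathcal A^p$, inner products and norms are those of $L^2(P)$. We repeatedly use

$$a\le1/\delta,\qquad \xi\le\min\{\delta,\gamma,\eta\}/100,\qquad e^{-D}\le\xi^{224}.$$

By positivity, for every $I\subseteq[p]$ and $b\in\mathcal A$, the number of $j\in I$ with $X_j=b$ stochastically dominates $\mathrm{Bin}(|I|,\delta)$. The Chernoff bound gives

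$$P\big(|\{j\in I:X_j=b\}|<\delta|I|/2\big)\le e^{-\delta|I|/8}.\tag{5}$$

We need two standard facts (O'Donnell 2014, Chapters 8 and 9).

*Orthogonal decomposition.* Let $\mu$ be a distribution on $\mathcal A$ with full support. Let $\mathsf E_\mu^U$ average the coordinates in $U$ under $\mu$, and put $\Delta_\mu^T=\prod_{t\in T}(I-\mathsf E_\mu^{\{t\}})$. The functions $g^T_\mu=\Delta^T_\mu\mathsf E_\mu^{[s]\setminus T}g$, for $T\subseteq[s]$, are orthogonal in $L^2(\mu^{\otimes s})$ and sum to $g$. Each depends only on the coordinates in $T$ and has mean zero in each of them. In particular $\sum_T\|g^T_\mu\|_\mu^2\le1$.

*Bonami's inequality.* A multilinear polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$.

In Lemmas A.2–A.4, the indices $\pi_1,\dots,\pi_s$ are independent and uniform on $[p]$. For fixed $x$, the vector $x_\pi$ then has law $\mu_x^{\otimes s}$.

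Choose a point in each regular cell $c$, and let $g^T_c$ be $g^T_\mu$ for the histogram $\mu$ of that point. Put $g_c^T=0$ for the irregular cell. For regular $x$, define

$$L_\pi(x)=\sum_{|T|\le D}\big(\Delta^T_{\mu_x}g^T_{c(x)}\big)(x_{\pi_T}),\qquad H_\pi(x)=\sum_{|T|>D}g^T_{\mu_x}(x_{\pi_T}).$$

Set both to zero for irregular $x$. Define the remainder $Z_\pi$ by

$$g(x_\pi)=L_\pi(x)+H_\pi(x)+Z_\pi(x).\tag{6}$$

We begin with a spectral inequality.

**Lemma A.1.** *Let $(v_x)$ be vectors in a Euclidean space, and let $K(x,y)=\langle v_x,v_y\rangle$. For orthonormal $\varphi_1,\dots,\varphi_N\in L^2(P)$ and every integer $k\ge1$,*

$$\sum_{i=1}^N\big\|\mathbb E[\varphi_i(\boldsymbol X)v_{\boldsymbol X}]\big\|^2\le e\Big(1+\frac Nk\Big)\Big(\max_x\mathbb E|K(x,\boldsymbol X)|^k\Big)^{1/k}.$$

*Proof.* Let $W$ be the span of the $N$ vectors on the left, and let $u_x$ be the projection of $v_x$ on $W$. Replacing $v$ by $u$ does not change the left side. By Bessel's inequality it is therefore at most $\mathbb E\|u_{\boldsymbol X}\|^2$.

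Put $M_u=\mathbb E[u_{\boldsymbol X}^{\otimes k}(u_{\boldsymbol X}^{\otimes k})^\top]$, and define $M_v$ in the same way. Jensen's inequality gives

$$\big(\mathbb E\|u_{\boldsymbol X}\|^2\big)^k\le\mathbb E\|u_{\boldsymbol X}\|^{2k}=\operatorname{tr}M_u\le\operatorname{rank}(M_u)\,\|M_u\|_{\rm op}.$$

The range of $M_u$ consists of symmetric tensors over $W$. Its rank is thus at most $\binom{N+k-1}k\le(e(1+N/k))^k$. Since $M_u$ is a compression of $M_v$, we have $\|M_u\|_{\rm op}\le\|M_v\|_{\rm op}$. The nonzero eigenvalues of $M_v$ are those of the matrix $(K(x,y)^kP(y))_{x,y}$, and they are bounded by its largest absolute row sum. Taking $k$th roots finishes the proof. ∎

**Lemma A.2.** *If $\Pi$ is the orthogonal projection on a fixed subspace of $L^2(P)$ of dimension at most $ap$, then $\mathbb E_\pi\|\Pi H_\pi\|^2\le\xi^2$.*

*Proof.* Let $v_x$ be the function $\pi\mapsto H_\pi(x)$, so that $K(x,y)=\mathbb E_\pi[H_\pi(x)H_\pi(y)]$. For an orthonormal basis of the subspace, the left side of Lemma A.1 equals $\mathbb E_\pi\|\Pi H_\pi\|^2$.

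The kernel vanishes unless both points are regular. Fix regular $x$ and $y$, and let $J$ be uniform on $[p]$. The operator $h\mapsto\mathbb E[h(y_J)\mid x_J]$ maps mean-zero functions in $L^2(\mu_y)$ to mean-zero functions in $L^2(\mu_x)$. Let $r(x,y)\le1$ be its norm on these functions.

Expand $K(x,y)$ as a sum over pairs $T,T'$. Terms with $T\ne T'$ vanish on averaging over an index in the symmetric difference. On a term with $T=T'$, the operator acts through its $|T|$th tensor power, which has norm $r(x,y)^{|T|}$. Hence

$$|K(x,y)|\le\sum_{|T|>D}r(x,y)^{|T|}\,\|g^T_{\mu_x}\|_{\mu_x}\|g^T_{\mu_y}\|_{\mu_y}\le r(x,y)^D.$$

Suppose that $\Pr(y_J=b'\mid x_J=b)\ge\delta/2$ for all $b,b'$. Let $h$ have mean zero and variance one under $\mu_y$, and let $\bar h_b=\mathbb E[h(y_J)\mid x_J=b]$. Then

$$\operatorname{Var}(h(y_J)\mid x_J=b)\ge\frac\delta2\sum_{b'}(h(b')-\bar h_b)^2\ge\frac\delta2\sum_{b'}\mu_y(b')(h(b')-\bar h_b)^2\ge\frac\delta2.$$

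The law of total variance gives $r(x,y)^2\le1-\delta/2$.

Now fix a regular $x$ and draw $y$ from $P$. Apply (5) to the sets $\{j:x_j=b\}$, each of size at least $\delta p/2$. The supposition above fails with probability at most $a^2e^{-\delta^2p/16}$, so

$$\max_x\mathbb E|K(x,\boldsymbol X)|^k\le e^{-\delta Dk/4}+a^2e^{-\delta^2p/16}.$$

Take $k=\lceil\delta p/(4D)\rceil$. The right side is then at most $2a^2e^{-\delta^2p/16}$. Also $k\le\delta p/(2D)$, because $p\ge4D/\delta$. Lemma A.1 yields

$$\mathbb E_\pi\|\Pi H_\pi\|^2\le e\Big(1+\frac{4aD}\delta\Big)2a^2e^{-\delta D/8}\le28D\delta^{-4}e^{-\delta D/8}\le168\,\delta^{-5}e^{-\delta D/16}\le\xi^2.$$

The last two steps use $De^{-\delta D/16}\le6/\delta$ and $e^{-\delta D/16}\le\xi^7$. ∎

**Lemma A.3.** $\mathbb E_\pi\|Z_\pi\|^2\le2\xi^2$.

*Proof.* By (5), the irregular points have probability at most $ae^{-\delta p/8}\le ae^{-D/2}\le\xi^2$, and $|Z_\pi|\le1$ on them. It remains to show that $\mathbb E_\pi Z_\pi(x)^2\le\xi^2$ for regular $x$.

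Write $\mu=\mu_x$, let $\mu'$ be the histogram chosen for the cell of $x$, and put $\kappa=\mu'/\mu-1$. Under $\mu$, the function $\kappa$ has mean zero and $\|\kappa\|_\mu^2\le2a\omega^2/\delta$. Therefore

$$(D+1)s\|\kappa\|_\mu^2\le\xi^2/4.\tag{7}$$

In each coordinate, $(I-\mathsf E_\mu)(I-\mathsf E_{\mu'})=I-\mathsf E_\mu$. Write $\kappa^U(y)=\prod_{t\in U}\kappa(y_t)$. Expanding the density $\prod_{t\notin T}(1+\kappa(y_t))$ gives

$$\Delta_\mu^Tg^T_{\mu'}=\Delta^T_\mu\mathsf E_{\mu'}^{[s]\setminus T}g=\sum_{U\subseteq[s]\setminus T}\mathsf E^U_\mu\big[g_\mu^{T\cup U}\kappa^U\big].$$

The term $U=\emptyset$ is $g^T_\mu$. By Cauchy–Schwarz, the term indexed by $U$ has norm at most $\|g^{T\cup U}_\mu\|_\mu\|\kappa\|_\mu^{|U|}$.

Fix $i\ge1$. There are at most $s^i$ sets $U$ of size $i$. A given set can be written as a disjoint union $T\cup U$ with $|T|\le D$ and $|U|=i$ in at most $\binom{D+i}i\le(D+1)^i$ ways. Cauchy–Schwarz and (7) give

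$$\sum_{|T|\le D}\Big\|\sum_{U\subseteq[s]\setminus T,\ |U|=i}\mathsf E^U_\mu\big[g_\mu^{T\cup U}\kappa^U\big]\Big\|_\mu^2\le\big((D+1)s\|\kappa\|_\mu^2\big)^i\le(\xi/2)^{2i}.$$

Finally, $Z_\pi(x)=\sum_{|T|\le D}(g^T_\mu-\Delta_\mu^Tg^T_{\mu'})(x_{\pi_T})$, and these summands are orthogonal under $\pi$. The triangle inequality over $i$ gives $(\mathbb E_\pi Z_\pi(x)^2)^{1/2}\le\sum_{i\ge1}(\xi/2)^i\le\xi$. ∎

**Lemma A.4.** *If $\psi$ is locally balanced and $|\psi|\le1/\delta$, then $\Pr_\pi(|\langle\psi,L_\pi\rangle|>\gamma/4)\le\xi/(ap)$.*

*Proof.* For $|T|\le D$ and $\ell\in[p]^T$, put

$$A_T(\ell)=\mathbb E\big[\psi(\boldsymbol X)\,g^T_{c(\boldsymbol X)}(\boldsymbol X_\ell)\big].$$

Let $\Delta$ center a function on $[p]^T$ in every coordinate under the uniform distribution. For fixed $x$, averaging over the index $\ell_t$ is the same as averaging the symbol $x_{\ell_t}$ under $\mu_x$. Hence

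$$\langle\psi,L_\pi\rangle=\sum_{|T|\le D}(\Delta A_T)(\pi_T).$$

Let $M(c,y)=\mathbb E[\psi(\boldsymbol X)\mathbf 1\{c(\boldsymbol X)=c,\boldsymbol X_\ell=y\}]$. Then $\sum_y|M(c,y)|\le P(c)/\delta$, and Cauchy–Schwarz gives

$$A_T(\ell)^2\le\iota_\psi(\ell)\sum_{c,y}g^T_c(y)^2|M(c,y)|\le\iota_\psi(\ell)\,\rho_T^2,\qquad\text{where }\ \rho_T^2=\delta^{-1}\,\mathbb E\|g^T_{c(\boldsymbol X)}\|_\infty^2.$$

A regular histogram gives every point of $\mathcal A^T$ probability at least $(\delta/2)^D$. It follows that $\sum_{|T|\le D}\rho_T^2\le\delta^{-1}(2/\delta)^D$.

Call $\ell$ *bad* if $\iota_\psi(\ell)>\alpha$. Extending a tuple cannot decrease its imbalance, so at every length up to $D$ the bad tuples form a fraction at most $\zeta$. Write $A_T=A_T'+A_T''$, where $A_T''$ is the restriction of $A_T$ to the bad tuples.

*Bad tuples.* The variables $(\Delta A''_T)(\pi_T)$ are orthogonal, $\Delta$ is an $L^2$ contraction, and $\iota_\psi\le1/\delta$. Their sum therefore has second moment at most

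$$\zeta\delta^{-2}(2/\delta)^D\le\delta^{-2}e^{-D}/p.$$

It exceeds $\gamma/8$ in absolute value with probability at most $64(\delta\gamma)^{-2}e^{-D}/p$.

*Other tuples.* Let $\pi'$ be an independent copy of $\pi$, and put

$$G_T=\sum_{U\subseteq T}(-1)^{|U|}A'_T(\pi_{T\setminus U},\pi'_U).$$

Then $\mathbb E[G_T\mid\pi]=(\Delta A'_T)(\pi_T)$ and $|G_T|\le2^D\sqrt\alpha\,\rho_T$. Exchanging $\pi_t$ and $\pi'_t$ negates $G_T$ if $t\in T$ and leaves it unchanged otherwise. So $\sum_TG_T$ has the same law as $\sum_TG_T\prod_{t\in T}\chi_t$, where the $\chi_t$ are independent uniform signs.

Apply Jensen's inequality, and then Bonami's inequality conditionally on $\pi$ and $\pi'$:

$$\Big\|\sum_T(\Delta A'_T)(\pi_T)\Big\|_q\le\Big\|\sum_TG_T\Big\|_q\le\Big(\frac\alpha\delta\Big)^{1/2}\Big(\frac{8q}\delta\Big)^{D/2}\le\delta^{-1/2}e^{-2D}.$$

The last step uses $\alpha\le1/\Gamma$ and $500/8>e^4$. Since $\delta^{-1/2}e^{-D}\le\gamma/8$, Markov's inequality shows that this sum exceeds $\gamma/8$ in absolute value with probability at most $e^{-qD}=e^{-2D}/p$.

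The two failure probabilities add up to at most $\xi/(ap)$. ∎

**Proof of Theorem 3.1.** First let the indices be independent. Let $\Pi$ project on the span of $\psi_1,\dots,\psi_N$. For every $i$,

$$|\langle\psi_i,H_\pi\rangle|\le\|\Pi H_\pi\|/\delta,\qquad|\langle\psi_i,Z_\pi\rangle|\le\|Z_\pi\|/\delta.$$

The right sides do not depend on $i$. By Lemmas A.2 and A.3 and Markov's inequality, both are at most $\gamma/4$ except with probability $48\xi^2/(\delta\gamma)^2\le\eta/100$. By Lemma A.4 and a union bound, $\max_i|\langle\psi_i,L_\pi\rangle|\le\gamma/4$ except with probability $\xi\le\eta/100$.

Balance on tuples of length one bounds the contribution of the additive part of (1) by $\Lambda\alpha\le1/\Gamma\le\gamma/8$. By (6), the total is at most $7\gamma/8$ except with probability $\eta/50$.

The indices are distinct with probability at least $1-s^2/(2p)\ge1/2$. Conditioning on this event gives a uniform support and at most doubles the failure probability. ∎

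**Proof of Theorem 3.2.** Fix a round and an active pair, and condition on the earlier rounds. The current weighting function $w$ is then fixed. Put $\psi=w^*_{j,b}-w$.

The list yields at most $(m+p)2^{Ba^D}$ tests, and the random variable in (4) is bounded by $2/\delta$. By Hoeffding's inequality, each empirical mean is within $\alpha/4$ of its expectation except with probability $2\exp(-n_0\alpha^2\delta^2/128)$. If more than a fraction $\zeta$ of $[p]^D$ is bad for $\psi$, the list contains a bad tuple except with probability $e^{-\zeta m}$.

Take a union bound over the $R$ rounds and the $ap$ pairs. By the choice of $n_0$ and $m$, none of these failures occurs with probability at least $1-\eta/4$. Assume this event.

When a pair becomes inactive, every tuple in the list has imbalance at most $\alpha$. Hence $\psi$ is locally balanced.

When a pair is updated, its test satisfies $\langle\psi,h\rangle>\alpha/2$. The clipping interval contains $w^*_{j,b}(x)$, so clipping does not increase the error. Thus

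$$\|\psi_{\rm new}\|^2\le\|\psi\|^2-\alpha\langle\psi,h\rangle+\alpha^2/4\le\|\psi\|^2-\alpha^2/4.$$

Initially $\|\psi\|^2=\|w^*_{j,b}\|^2\le1/\delta$. Every pair therefore becomes inactive within $R$ rounds.

The frontend uses only unlabeled data, so its output is independent of $\pi$. Apply Theorem 3.1 to the $ap$ final errors. By (2), except with probability $\eta/4$,

$$\big|\mathbb E[w_{j,b}(\boldsymbol X)Y]-\theta_{j,b}\big|\le7\gamma/8\quad\text{for all }j,b.$$

Local balance gives $|\mathbb Ew_{j,b}-1|\le\alpha$, and clipping gives $\mathbb Ew_{j,b}^2\le\mathbb Ew_{j,b}/\delta$. This proves statement 3. It also bounds the variance of $w_{j,b}(\boldsymbol X)Y$ by $v=2((1+\Lambda)^2+\sigma^2)/\delta$.

Use $\lceil8\log(4ap/\eta)\rceil$ groups of $\lceil256v/\gamma^2\rceil$ labeled samples. By Chebyshev's inequality, each group mean is within $\gamma/8$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, all $ap$ medians are that close except with probability $\eta/4$. This proves statement 1 and the bound on $n_l$.

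Every estimated effect is now within $2\gamma$ of $\tau_j$, and unstable variables have $\tau_j=0$. This proves statement 2. The bounds on $n_u$ and the running time are verified in Section A.2. ∎

**Proof of Theorem 4.1.** In each part we compare two mixtures of admissible instances.

*Part 1.* In world 0, draw a uniformly random function $\chi:\{\pm1\}^{s-1}\to\{\pm1\}$, and set

$$P(x)=2^{-p}\big(1+x_s\,\chi(x_1,\dots,x_{s-1})/2\big),\qquad Y=\chi(X_1,\dots,X_{s-1}).$$

Positivity holds with $\delta=1/4$, and $X_s$ is unstable. In world 1, $P$ is uniform and $Y$ is a sign with conditional mean $X_s/2$. There $X_s$ has effect 1.

In both worlds the $n$ prefixes $(X_1,\dots,X_{s-1})$ are independent and uniform. Given distinct prefixes, the pairs $(X_s,Y)$ are independent with law $(1+x_sy/2)/4$ in both worlds, and the remaining coordinates are uniform. The total variation distance between the two data laws is therefore at most $\binom n22^{-(s-1)}\le n^22^{-s}$. Success in both worlds requires distance at least $1/2$.

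*Part 2.* Let $\mathcal Z$ be the set of distributions on $\mathcal A=\{1,\dots,a\}$ whose first $a-1$ entries lie in $1/a+h\mathbb Z$ and are within $1/(2a^2)$ of $1/a$. Here $h=C_a\sqrt{\log s/s}$. All entries lie in $[1/(2a),3/(2a)]$, and $|\mathcal Z|$ is of order $(s/\log s)^{(a-1)/2}$.

Given $s-1$ draws from some $z\in\mathcal Z$, let $\hat z$ be the grid point nearest to their histogram. For large $C_a$, Hoeffding's inequality gives $\Pr(\hat z\ne z)\le s^{-a}$. Put $\kappa(1)=1/(4a)$, $\kappa(2)=-1/(4a)$, and $\kappa(b)=0$ otherwise.

In both worlds, each sample has its own uniform latent variable $z\in\mathcal Z$, and the covariates are independent given $z$. We compute $\hat z$ from $X_{\pi_2},\dots,X_{\pi_s}$.

- In world 0, draw an index $J\in[p]$ and a table $\chi:\mathcal Z\to\{\pm1\}$ uniformly, before $\pi$. Given $z$, the variable $X_J$ has law $z+\chi(z)\kappa$, and every other variable has law $z$. Put $Y=\chi(\hat z)$. Except with probability $s/p\le1/s$, the index $J$ is outside $\pi$ and hence unstable.
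- In world 1, every variable has law $z$, and we put $J=\pi_1$. The outcome is a sign with conditional mean $\kappa(X_J)/\hat z(X_J)$. This mean is at least $1/6$ when $X_J=1$ and at most $-1/6$ when $X_J=2$, so $\tau_J\ge1/3$.

Positivity holds with $\delta=1/(4a)$ given $z$, and hence also unconditionally.

Suppose $n\le\frac12|\mathcal Z|^{1/2}$. Replacing $\hat z$ by $z$ changes the joint law of $J$ and the data by at most $1/s+ns^{-a}=o(1)$ in each world. After this replacement, condition on $J$ and on distinct latent values. In both worlds the samples are then independent, $(X_J,Y)$ equals $(b,y)$ with probability $(z(b)+y\kappa(b))/2$, and the other variables are independent with law $z$.

The two joint laws are thus within $n^2/(2|\mathcal Z|)+o(1)\le1/8+o(1)$ in total variation. But $J$ must be selected with probability at least $3/4$ in world 1 and at most $1/4+1/s$ in world 0. This is a contradiction for large $s$. ∎

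### A.2 Optimization and Analysis

The frontend uses $n_u=Rn_0$ samples. Each of $1/\delta$, $1/\eta$, $a^D$ and $e^D$ is at most $\Gamma$. So is $\log p$, because $q^D\ge1+\log p$. Together with (3), this gives

$$n_u\le s^{(a-1)/2}(1+\Lambda)^5\,\Gamma^C.$$

Since $q/\delta\ge4$, we have $\Gamma\le(q/\delta)^{CD}$, which proves the stated bound.

A weighting function is stored as a sequence of at most $R$ tuples and sign tables. The cells of $x$ and $x^{j\to b}$ are computed from the symbol counts of $x$. For one pair, one round and one tuple, evaluating the weights and comparing the two tables takes time $n_u^C$. There are $ap$ pairs, $R\le n_u$ rounds and $m+p\le p\,n_u^C$ tuples per round. Including the backend, the total is $p^2(n_u+n_l)^C$ arithmetic operations.

### A.3 Related Work

**Stable learning.** Shen et al. (2018) and Kuang et al. (2018) balance binary covariates by treating each in turn as a treatment, using one shared set of weights. The finite-sample bound of Xu et al. (2022) assumes that the learned weights are close to ideal ones in $L^2$. Yu et al. (2023) adapt the Lasso analysis of Zhao and Yu (2006). We need neither accurate weights nor an irrepresentable condition. In exchange, we require categorical covariates, quantitative positivity and a random support.

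**Model-free inference.** Robins and Ritov (1997) and Shah and Peters (2020) prove worst-case impossibility results for effect estimation and conditional independence testing. For discrete covariates, the sample size is a power of the number of strata (Canonne et al. 2018; Zeng et al. 2024). Theorem 4.1 uses the collision argument common to this literature. Model-X methods avoid the obstruction by assuming that $P$ is known (Candès et al. 2018). Balancing methods assume that the mechanism lies in or near a specified class, or has a specified prior (Athey, Imbens and Wager 2018; Kallus 2020).

**Average-case variable selection.** Candès and Plan (2009) analyze the Lasso on random supports for incoherent designs. Chandrasekaran, Meka and Stavropoulos (2025) obtain efficient prediction on random supports for arbitrary designs. Both concern linear mechanisms. Smoothed junta learning (Kalai, Samorodnitsky and Teng 2009; Chandrasekaran and Klivans 2025) recovers the whole function under structured distributions, with a sample size exponential in $s$. Expressing the independence of cause and mechanism through a random group action follows Besserve et al. (2018).

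**Techniques.** The frontend is the boosting argument of Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018). The rank bound for tensor powers in Lemma A.1 is the device behind the bounds of Welch (1974) and Alon (2009). The decay of high-order components under maximal correlation appears in Mossel (2010). The symmetrization in Lemma A.4 is standard for $U$-statistics (de la Peña and Giné 1999).
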